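# A PTAS for Capacitated Assortment Optimization under Nested Random Utility Models of Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study assortment planning with $N$ products whose utilities are sums of independent shocks along a nesting tree. For every fixed depth, we give a polynomial-time approximation scheme under a capacity constraint, for any number of nests and arbitrary finitely supported shock distributions. The scheme extends to unit-demand pricing. With an exponentially small additive error, it also extends to continuous shocks with efficiently computable quantiles, as in the nested probit model. If the depth is unrestricted, the assortment problem is NP-hard to approximate within $N^{1-\delta}$ for every $\delta>0$.

**Keywords:** Assortment Planning, Random Utility, Nested Probit, Unit-Demand Pricing, and Polynomial-time Approximation Scheme.

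## 1. Motivation and Introduction

A retailer who selects an assortment must account for the fact that similar products compete more closely than dissimilar ones. The usual way to express this is to arrange the products in nests and to give the products in each nest a common random component of utility. Gaussian components give the nested probit model, and one special family of distributions gives the nested logit model [4, 18]. The optimization literature has concentrated on the latter, whose choice probabilities have a closed form.

Rusmevichientong, Shen, and Shmoys [15] reduce the capacitated nested logit problem to maximizing a sum of ratios, and obtain a polynomial-time approximation scheme (PTAS) when the number of nests is fixed. Later work treats the unconstrained problem [7], deeper trees [12], and capacity constraints across many nests [9]. Approximation schemes for objectives that depend on a few linear functions are given in [8, 13], and Segev [16] gives a fully polynomial scheme for the general capacitated nested logit problem. These methods use the fact that a logit nest affects its competitors through a single number. They do not tell us whether tractability comes from the nesting or from the logit formula.

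Outside the logit family, the closest result is due to Bowers, Garbea, Pountourakis, and Taggart [2]. They give a PTAS for unconstrained assortment optimization and for unit-demand pricing when the utilities are discrete and *independent*. For pricing, this improves on [3, 5]. Correlation through a common base value is studied in [6]. Under arbitrary correlation, assortment optimization is as hard to approximate as the independent set problem [1]. We know of no constant-factor approximation for nested models with general shocks, even with one layer of nests and no capacity constraint.

In this paper, we show that nesting of fixed depth is enough. Theorem 4.1 gives a deterministic PTAS for the capacitated problem with any number of nests and arbitrary finitely supported shocks, which may differ from node to node. Section 5 extends it to continuous shocks, up to a small additive error, and to joint assortment and price optimization. Theorem 2.1 shows that the restriction on the depth is needed. Without it, offering the best single product is essentially the best approximation possible unless P = NP. Under the Exponential Time Hypothesis (ETH), the exponent in the running time must grow at least almost linearly with the depth.

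The main difficulty is that a nest has exponentially many possible assortments, and each affects the other nests through an entire distribution. Moreover, very rare purchases can carry most of the profit, so additive estimates of the choice probabilities are inadequate. We show that, after a polynomial amount of guessing, a nest can be evaluated through a constant number of expectations. The same then holds for its subnests, and the number of expectations grows only additively from one level to the next. The resulting polynomial has a high degree, so the specialized algorithms remain preferable for the nested logit model itself.

## 2. Problem Formulation

There are $N$ products. Product $\ell$ has a profit $\pi_\ell\ge 0$ and uses $c_\ell\in[0,C]$ units of a capacity $C$. We write $c(S)=\sum_{\ell\in S}c_\ell$ and $\pi_{\max}=\max_\ell\pi_\ell$. The index $0$ stands for the option of no purchase.

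A *nested random utility model* is a rooted tree with leaves $0,1,\dots,N$, in which leaf $0$ is a child of the root. Every node $v$ other than the root carries a real random *shock* $\xi_v$, and the shocks are independent. The utility of alternative $\ell$ is

$$U_\ell=\sum_{v\text{ on the path from the root to }\ell}\xi_v .$$

The *depth* $d$ is the largest number of edges on such a path. A customer who is offered $S$ selects the alternative in $S\cup\{0\}$ with the largest utility, and ties are broken by a given priority order. Let $P_\ell(S)$ be the probability that she selects $\ell$. Our problem is

$$\text{(ASSORTMENT)}\qquad Y^*=\max\Big\{R(S):=\sum_{\ell\in S}\pi_\ell P_\ell(S)\ \Big|\ S\subseteq\{1,\dots,N\},\ c(S)\le C\Big\}.$$

Depth one is the case of independent utilities. The nested logit model with dissimilarity factors in $(0,1]$ has depth two, by the representation of Cardell [4].

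Except in Corollary 5.1, each shock is given as a finite list of rational values and probabilities. All numbers are written in binary, and $|I|$ is the length of the input. We place no bound on the ratios between profits or between probabilities.

The following result, proved in Section 6, explains why we will fix the depth.

**Theorem 2.1** (Hardness in the Depth). *The following hold even without a capacity constraint.*

*(a) If the depth is unrestricted, then for every $\delta>0$ it is NP-hard to approximate ASSORTMENT within a factor $N^{1-\delta}$.*

*(b) Under ETH, there is a constant $\epsilon_0>0$ such that, for every $\delta\in(0,1)$ and every computable $f$, no $(1-\epsilon_0)$-approximation algorithm runs in time $f(d)\,|I|^{O(d^{1-\delta})}$.*

Since $P_\ell(S)\le P_\ell(\{\ell\})$, the best single product earns at least $Y^*/N$. Part (a) is therefore essentially tight. Both reductions use exponentially small probabilities and exponentially large profits.

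## 3. Connection to a Multi-Objective Problem

We now embed ASSORTMENT in a larger class of problems that can be solved recursively.

We first remove ties. Scale the shocks so that their values are integers. Then add to the leaf shocks distinct constants from $\{0,\frac1{N+1},\dots,\frac N{N+1}\}$, increasing with priority. No choice is changed, and different alternatives now always have different utilities. Next, delete leaf $0$ and give the root the shock $-\xi_0$.

Let $H_v$ be the set of products in the subtree of $v$. For $S\subseteq H_v$, the *score* $X_v(S)$ is the largest sum of shocks on a path from $v$ to a product of $S$, both ends included. Let $\Pi_v(S)$ be the profit of the product that attains it. We set $X_v(\emptyset)=-\infty$ and $\Pi_v(\emptyset)=0$. Then

$$R(S)=\mathbb E\big[\Pi_{\rm root}(S)\,\mathbf 1\{X_{\rm root}(S)>0\}\big].\tag{1}$$

Let $D_v$ consist of $-\infty$ and all possible sums of shocks on paths from $v$ to products in $H_v$. This set has at most $|I|^{O(d)}$ elements.

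A *query* at $v$ is a tuple $Q=(\psi;\varphi_1,\dots,\varphi_q)$ of functions from $D_v$ to $[0,1]$, where each $\varphi_j$ is non-decreasing and $\varphi_j(-\infty)=0$. It defines

$$\mathrm{Gain}(S)=\mathbb E[\Pi_v(S)\,\psi(X_v(S))],\qquad \mathrm{Load}_j(S)=\mathbb E[\varphi_j(X_v(S))].$$

The gain represents what the nest earns, and the loads represent the competition that it creates for other nests.

A family $\mathcal F$ of subsets of $H_v$ is an *$(\alpha,\beta)$-cover* for $Q$ if, for every $S\subseteq H_v$, some $S'\in\mathcal F$ satisfies

$$c(S')\le c(S),\qquad \mathrm{Gain}(S')\ge\alpha\,\mathrm{Gain}(S),\qquad \mathrm{Load}_j(S')\le\beta\,\mathrm{Load}_j(S)\ \text{ for all } j.$$

This is an approximate Pareto set in the sense of [14]. Consider the *root query*, which has $\psi(x)=\mathbf 1\{x>0\}$ and $q=0$. By (1), any $(\alpha,\beta)$-cover for it contains a feasible assortment with profit at least $\alpha Y^*$.

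Fix an internal node $v$ and a query $Q$ at $v$. The letters $w$ and $u$ will range over the children of $v$. Let $E=\bigcup_w D_w$, and for $t\in E$ put

$$\bar\psi(t)=\mathbb E[\psi(t+\xi_v)],\qquad \bar\varphi_j(t)=\mathbb E[\varphi_j(t+\xi_v)].$$

The function $\bar\varphi_j$ is non-decreasing and vanishes at $-\infty$. Hence there are numbers $\Delta_j(t)\ge0$ such that $\bar\varphi_j(x)=\sum_{t<x}\Delta_j(t)$ for all $x\in E$. Here and below, $t$ ranges over $E$.

Given $S\subseteq H_v$, write $S_w=S\cap H_w$, $X_w=X_w(S_w)$, and $M=\max_wX_w$. Define

$$F_w(t)=\Pr\{X_w\le t\},\qquad T_w(t)=1-F_w(t),\qquad F_{-w}(t)=\prod_{u\ne w}F_u(t),$$

$$T(t)=\Pr\{M>t\}=1-\prod_wF_w(t),\qquad a_w(t)=\bar\psi(t)\,\mathbb E[\Pi_w(S_w)\mathbf 1\{X_w=t\}].$$

The functions $F_w$, $T_w$, and $a_w$ depend on $S$ only through $S_w$. A superscript, as in $F_w^\circ$ or $a'_w$, indicates that the assortment is $S^\circ$ or $S'$.

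**Lemma 3.1** (Recursive Representation). *For every $S\subseteq H_v$,*

$$\mathrm{Gain}(S)=\sum_w\sum_t a_w(t)F_{-w}(t),\qquad \mathrm{Load}_j(S)=\sum_t\Delta_j(t)\,T(t).$$

*Proof.* We have $X_v=M+\xi_v$, and $\xi_v$ is independent of $(M,\Pi_v)$. Thus $\mathrm{Gain}(S)=\mathbb E[\Pi_v\bar\psi(M)]$ and $\mathrm{Load}_j(S)=\mathbb E[\bar\varphi_j(M)]$. The second formula follows at once. For the first, sum over the child that attains $M$ and over its score. The subtrees of the children are independent, and their finite scores never tie. ∎

The number $F_{-w}(t)$ is the probability that child $w$ beats its siblings when its score is $t$. It may be tiny even where $a_w(t)F_{-w}(t)$ is large. The next lemma shows that, after some children are emptied, an additive error in these probabilities causes only a relative error in the gain. It is a counterpart of the utility alignment principle of [2], stated for the competitors of a child and valid for every weight function $\psi$.

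**Lemma 3.2** (Thinning). *Let $0<\Gamma\le 1/e$. Every $S\subseteq H_v$ has a subset $S^\circ$ such that*

$$\sum_w\sum_t a^\circ_w(t)\big(F^\circ_{-w}(t)-\Gamma\big)^+\ \ge\ \big(1-e\Gamma\ln(1/\Gamma)\big)\,\mathrm{Gain}(S).$$

*Proof.* Among the unions of subfamilies of $\{S_w\}$, let $S^\circ$ have the largest gain. Put $p=1/\ln(1/\Gamma)\le1$, and keep each $S_w^\circ$ independently with probability $p$. The expected gain of the resulting set is at most $\mathrm{Gain}(S^\circ)$. By Lemma 3.1 and the inequality $px+1-p\ge x^p$,

$$\mathrm{Gain}(S^\circ)\ge p\sum_{w,t}a^\circ_w(t)\prod_{u\ne w}\big(pF^\circ_u(t)+1-p\big)\ge p\sum_{w,t}a^\circ_w(t)\,F^\circ_{-w}(t)^p .$$

Since $\min\{x,\Gamma\}\le x^p\Gamma^{1-p}=e\Gamma x^p$, it follows that

$$\sum_{w,t}a^\circ_w(t)\min\{F^\circ_{-w}(t),\Gamma\}\le e\Gamma\ln(1/\Gamma)\,\mathrm{Gain}(S^\circ).$$

Subtract this from the formula for $\mathrm{Gain}(S^\circ)$. The result follows because $\mathrm{Gain}(S^\circ)\ge \mathrm{Gain}(S)$ and $e\Gamma\ln(1/\Gamma)\le1$. ∎

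## 4. A PTAS for ASSORTMENT when $d$ is Fixed

Our main result is the following theorem.

**Theorem 4.1** (PTAS). *There is a deterministic algorithm that, given $\epsilon\in(0,1/2]$ and an instance of ASSORTMENT of depth $d$ with finitely supported shocks, returns an assortment $\hat S$ with $c(\hat S)\le C$ and $R(\hat S)\ge(1-\epsilon)Y^*$. Its running time is*

$$(|I|/\epsilon)^{O\left(d^4\epsilon^{-1}\log^2(d/\epsilon)\right)}.$$

For fixed $\epsilon$, the running time is polynomial when the depth is fixed and quasi-polynomial when the depth is polylogarithmic. We establish three auxiliary results, describe the algorithm, and prove the theorem in Section 4.1.

Choose an integer $1/\gamma$ of order $d^2\epsilon^{-1}\log(d/\epsilon)$, large enough that

$$\Gamma:=7d\gamma\le 1/e\qquad\text{and}\qquad \lambda:=e\Gamma\ln(1/\Gamma)\le \epsilon/(2d).$$

Let $k^*=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$ and $K=k^*+1+1/\gamma$.

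The first lemma says that relative errors in tail probabilities do not accumulate over siblings, however many there are.

**Lemma 4.2** (Sensitivity). *Let $\beta\ge1$, and let $x_i,x_i'\in[0,1]$ satisfy $x'_i\le\beta x_i$ for all $i$. Then $1-\prod_i(1-x'_i)\le\beta\big(1-\prod_i(1-x_i)\big)$.*

*Proof.* Put $y_i=x_i'/\beta\le\min\{x_i,x_i'\}$. Then

$$1-\prod_i(1-x_i')=\sum_ix_i'\prod_{k<i}(1-x_k')\le\beta\sum_iy_i\prod_{k<i}(1-y_k)=\beta\Big(1-\prod_i(1-y_i)\Big).$$

The last expression is non-decreasing in each $y_i$. ∎

A *threshold set* is a set $B\subseteq E$ with $-\infty\in B$ and $|B|\le K$. We write $b^*=\max B$ and $\lfloor t\rfloor=\max\{b\in B:b\le t\}$. Guessing quantiles of a maximum is a known device for independent variables [2, 17]. By also using the quantiles of the second-largest score, we approximate all the functions $F_{-w}$ with one threshold set.

**Lemma 4.3** (Discretization). *For every $S\subseteq H_v$ there is a threshold set $B$ such that*

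*(i) $F_{-w}(\lfloor t\rfloor)\ge F_{-w}(t)-2\gamma$ for all $w$ and $t$;*

*(ii) $T(\lfloor t\rfloor)\le e^\gamma T(t)$ for all $t<b^*$;*

*(iii) $\sum_wT_w(t)\le e^\gamma T(t)$ for all $t\ge b^*$.*

*Proof.* Let $M_2$ be the second-largest of the scores $X_w$, with $M_2=-\infty$ if there is only one child. Define

$$b_k=\min\{t:T(t)\le e^{-k\gamma}\}\quad(0\le k\le k^*),\qquad b_k'=\min\{t:\Pr\{M_2\le t\}\ge k\gamma\}\quad(1\le k\le1/\gamma).$$

Let $B$ consist of those among these points that do not exceed $b_{k^*}$. Then $b_0=-\infty$, $b^*=b_{k^*}$, and $T(b^*)\le\gamma$.

Suppose that $t\ge b^*$. Then $F_{-w}(\lfloor t\rfloor)\ge1-T(b^*)\ge1-\gamma$, which gives (i). Since $T(t)\le\gamma\le1/2$, we also have

$$\sum_wT_w(t)\le-\ln(1-T(t))\le T(t)+T(t)^2\le e^\gamma T(t),$$

which is (iii).

Suppose that $t<b^*$, and choose $k$ with $b_k\le t<b_{k+1}$. Then

$$e^{-(k+1)\gamma}<T(t)\le T(\lfloor t\rfloor)\le e^{-k\gamma}.$$

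This gives (ii), and it also gives $\Pr\{\lfloor t\rfloor<M\le t\}\le\gamma$.

Next, let $k'\gamma$ be the largest multiple of $\gamma$ not exceeding $\Pr\{M_2\le t\}$. Either $k'=0$ or $b'_{k'}\le\lfloor t\rfloor$. In both cases $\Pr\{\lfloor t\rfloor<M_2\le t\}\le\gamma$. Finally, $F_{-w}$ is the distribution function of $\max_{u\ne w}X_u$, which always equals $M$ or $M_2$. A union bound gives (i). ∎

For any threshold set $B$ and any $S\subseteq H_v$, define the estimates

$$\mathrm{Gain}^B(S)=\sum_w\sum_ta_w(t)F_{-w}(\lfloor t\rfloor),$$

$$\mathrm{Load}^B_j(S)=\sum_{t<b^*}\Delta_j(t)\,T(\lfloor t\rfloor)+\sum_w\sum_{t\ge b^*}\Delta_j(t)\,T_w(t).$$

By Lemma 3.1, monotonicity, and the union bound, these estimates are always conservative:

$$\mathrm{Gain}^B(S)\le\mathrm{Gain}(S),\qquad \mathrm{Load}_j^B(S)\ge\mathrm{Load}_j(S).\tag{2}$$

They can also be optimized by dynamic programming, once each child has a short list of candidate assortments.

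**Lemma 4.4** (Merging). *Suppose that $q\le dK$ and that the values of the functions in $Q$ have a common denominator with $(|I|/\gamma)^{O(1)}$ bits. Let $B$ be a threshold set, and let $\mathcal L_w$ be a nonempty list of subsets of $H_w$ for each child $w$. In time $(|I|/\gamma)^{O(dK)}\sum_w|\mathcal L_w|$, we can compute a family $\mathcal F_B$ of $(|I|/\gamma)^{O(dK)}$ subsets of $H_v$ with the following property. Whenever $S'=\bigcup_wS'_w$ with $S'_w\in\mathcal L_w$, some $S''\in\mathcal F_B$ satisfies*

$$c(S'')\le c(S'),\qquad \mathrm{Gain}^B(S'')\ge e^{-\gamma}\,\mathrm{Gain}^B(S'),\qquad \mathrm{Load}^B_j(S'')\le e^{\gamma}\,\mathrm{Load}_j^B(S')\ \text{ for all }j.$$

The proof uses state-space trimming in the manner of [11, 13], and we postpone it to Section 4.2.

It remains to produce the lists. For a threshold set $B$ and a function $\sigma:B\to\{0,\gamma,2\gamma,\dots,1\}$, let $Q_{B,\sigma}$ be the following query at a child $w$. Its gain function is $x\mapsto\bar\psi(x)\sigma(\lfloor x\rfloor)$. Its $q+|B|$ load functions are

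$$x\mapsto\big(\bar\varphi_j(x)-\bar\varphi_j(b^*)\big)^+\quad(1\le j\le q),\qquad x\mapsto\mathbf 1\{x>b\}\quad(b\in B).$$

These are non-decreasing and vanish at $-\infty$. Under this query, the gain and the two kinds of loads of $S_w$ are, respectively,

$$\sum_ta_w(t)\,\sigma(\lfloor t\rfloor),\qquad \sum_{t\ge b^*}\Delta_j(t)\,T_w(t),\qquad T_w(b).\tag{3}$$

The function $\sigma$ is a guess of the probability with which $w$ beats its siblings.

**COVER$(v,Q)$:**

**Input:** A node $v$ and a query $Q$ at $v$.

**Description:** If $v$ is a leaf, return $\{\emptyset,\{v\}\}$. Otherwise, do the following for every threshold set $B$.

1. For each child $w$, let $\mathcal L_w$ be the union of COVER$(w,Q_{B,\sigma})$ over all $\sigma$.
2. Apply Lemma 4.4 to these lists to obtain $\mathcal F_B$.

**Output:** The union of the families $\mathcal F_B$.

The approximation scheme runs COVER on the root query and returns the most profitable feasible assortment in the output.

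### 4.1 Proof of the Main Result (Theorem 4.1)

Put

$$\alpha_h=\big((1-\lambda)e^{-\gamma}\big)^h,\qquad \beta_h=e^{2\gamma h}.$$

We claim that COVER$(v,Q)$ returns an $(\alpha_h,\beta_h)$-cover whenever the subtree of $v$ has height at most $h\le d$. This is clear for a leaf. Suppose that $v$ is internal and that the claim holds for its children, with $\alpha=\alpha_{h-1}$ and $\beta=\beta_{h-1}$. Note that $\beta\le e^{2d\gamma}\le1+4d\gamma$.

Fix $S\subseteq H_v$. Let $S^\circ\subseteq S$ be given by Lemma 3.2, and let $B$ be the threshold set that Lemma 4.3 provides for $S^\circ$. For each child $w$ and each $b\in B$, let $\sigma_w(b)$ be the largest multiple of $\gamma$ not exceeding $(F^\circ_{-w}(b)-4d\gamma)^+$. By Lemma 4.3(i), and because $(4d+3)\gamma\le\Gamma$,

$$\sigma_w(\lfloor t\rfloor)\ge\big(F^\circ_{-w}(t)-\Gamma\big)^+\qquad\text{for all }t.\tag{4}$$

By the induction hypothesis, $\mathcal L_w$ contains a set $S'_w$ that $(\alpha,\beta)$-covers $S^\circ_w$ for the query $Q_{B,\sigma_w}$. Let $S'=\bigcup_wS'_w$. Then $c(S')\le c(S^\circ)\le c(S)$.

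By (3), we have $T'_w(b)\le\beta T^\circ_w(b)$ for all $w$ and all $b\in B$. Apply Lemma 4.2 first to all the children and then to all the children other than $w$. For $b\in B$, this gives

$$T'(b)\le\beta\,T^\circ(b),\qquad 1-F'_{-w}(b)\le\beta\big(1-F^\circ_{-w}(b)\big).\tag{5}$$

We first bound the gain. The second inequality in (5) implies $F'_{-w}(b)\ge F^\circ_{-w}(b)-4d\gamma$, and hence $F'_{-w}(b)\ge\sigma_w(b)$. Therefore

$$\mathrm{Gain}^B(S')\ge\sum_{w,t}a'_w(t)\,\sigma_w(\lfloor t\rfloor)\ge\alpha\sum_{w,t}a^\circ_w(t)\,\sigma_w(\lfloor t\rfloor)\ge\alpha(1-\lambda)\,\mathrm{Gain}(S).$$

The second step uses (3) and the choice of $S'_w$. The third uses (4) and Lemma 3.2.

We next bound the loads. The first sum in $\mathrm{Load}_j^B(S')$ is controlled by (5), and the second by (3) and the choice of $S'_w$. Thus

$$\mathrm{Load}^B_j(S')\le\beta\,\mathrm{Load}^B_j(S^\circ)\le\beta e^\gamma\,\mathrm{Load}_j(S^\circ)\le\beta e^\gamma\,\mathrm{Load}_j(S).$$

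Here the second step uses Lemma 4.3(ii) and (iii). The third holds because $S^\circ\subseteq S$ and $\varphi_j$ is non-decreasing.

Now let $S''\in\mathcal F_B$ be the set that Lemma 4.4 provides for $S'$. By (2), it satisfies

$$c(S'')\le c(S),\qquad \mathrm{Gain}(S'')\ge\alpha_h\mathrm{Gain}(S),\qquad \mathrm{Load}_j(S'')\le\beta_h\mathrm{Load}_j(S).$$

This proves the claim. Since $\gamma\le\lambda$, we have $\alpha_d\ge1-d(\lambda+\gamma)\ge1-\epsilon$, which is the approximation guarantee.

We turn to the running time. Passing from a node to a child adds at most $K$ load functions. It multiplies the common denominator of the query by $1/\gamma$ and by a common denominator of the probabilities of $\xi_v$. The hypotheses of Lemma 4.4 therefore hold in every call.

There are $|I|^{O(dK)}$ threshold sets and at most $(1+1/\gamma)^K$ functions $\sigma$ for each. So a single call returns $(|I|/\gamma)^{O(dK)}$ sets, makes $(|I|/\gamma)^{O(dK)}$ recursive calls, and spends $(|I|/\gamma)^{O(dK)}$ time outside them. The recursion has depth $d$, so the total time is $(|I|/\gamma)^{O(d^2K)}$. This also covers the evaluation of $R$ on the output, which is described in Section 4.2. The stated bound follows from $K=O(d^2\epsilon^{-1}\log^2(d/\epsilon))$ and $1/\gamma\le(|I|/\epsilon)^{O(1)}$. ∎

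### 4.2 Proof of Lemma 4.4

For a given assortment, the functions $t\mapsto\Pr\{X_w\le t\}$ and $t\mapsto\mathbb E[\Pi_w\mathbf 1\{X_w=t\}]$ can be computed exactly in time $|I|^{O(d)}$. We work upward from the leaves, combining the children as in Lemma 3.1 and then convolving with the shock of their parent.

Number the children of $v$ as $1,\dots,r$, where $r\le N$. For $b\in B$, put $A_w(b)=\sum_{t:\lfloor t\rfloor=b}a_w(t)$. The *state* of a selection $(S_1,\dots,S_i)$ is the vector with the following coordinates, for $b\in B$ and $1\le j\le q$:

$$f_b=\prod_{w\le i}F_w(b),\qquad \tau_b=1-f_b,\qquad g_b=\sum_{w\le i}A_w(b)\prod_{u\le i,\,u\ne w}F_u(b),\qquad x_j=\sum_{w\le i}\sum_{t\ge b^*}\Delta_j(t)T_w(t).$$

When $i=r$, we have $\mathrm{Gain}^B=\sum_bg_b$ and $\mathrm{Load}^B_j=x_j+\sum_{t<b^*}\Delta_j(t)\tau_{\lfloor t\rfloor}$.

Appending a set $S_w$ for the next child changes the state by the simultaneous updates

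$$f_b\leftarrow f_bF_w(b),\quad \tau_b\leftarrow\tau_b+f_bT_w(b),\quad g_b\leftarrow g_bF_w(b)+f_bA_w(b),\quad x_j\leftarrow x_j+\sum_{t\ge b^*}\Delta_j(t)T_w(t).$$

This is an affine map with non-negative coefficients. Hence, if two states agree in every coordinate within a factor $\rho\ge1$, so do their images.

Divide $[0,\infty)$ into $\{0\}$ and the intervals between consecutive powers of $1+\gamma/N$. This divides the state space into cells. Process the children in order. At each step, extend every retained selection by every set in the next list, and retain only a selection of least capacity consumption in each cell. Let $\mathcal F_B$ consist of the unions of the selections retained at the end.

By induction on $i$, some selection retained after step $i$ uses no more capacity than $(S_1',\dots,S_i')$ and has the same state up to a factor $(1+\gamma/N)^i$ in every coordinate. Taking $i=r$ gives the three inequalities.

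Finally, every coordinate is at most $N+\pi_{\max}$. Each term in its expansion involves one probability of any given shock at most, so a nonzero coordinate is at least $2^{-(|I|/\gamma)^{O(1)}}$. Each of the at most $(d+3)K$ coordinates thus falls in one of $(|I|/\gamma)^{O(1)}$ intervals. This gives the bounds on size and time. ∎

## 5. Continuous Shocks and Pricing

We say that a distribution has *computable quantiles* if, given rationals $0\le a<b\le1$, we can find in polynomial time a rational number of the form $\inf\{y:\Pr\{\xi\le y\}\ge u\}$ for some $u\in(a,b)$. Gaussian distributions with rational parameters have this property, by bisection.

**Corollary 5.1** (Continuous Shocks). *Fix $d$ and $\epsilon$, and suppose that all shocks have computable quantiles. For every $\zeta\in(0,1)$, we can find a feasible $\hat S$ with $R(\hat S)\ge(1-\epsilon)Y^*-\zeta\pi_{\max}$ in time polynomial in the input length and $\log(1/\zeta)$.*

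*Proof.* Let $n$ be the number of shocks, and put $\delta=\epsilon/(4n)$, $\eta=\zeta/(2nN)$, and $J=\lceil\log_2(1/\eta)\rceil$. Divide $[0,1/2]$ into cells by taking $[0,2^{-J}]$ and splitting each $[2^{-j-1},2^{-j}]$, for $1\le j<J$, into $\lceil1/\delta\rceil$ equal parts. Reflect these cells about $1/2$. Every cell $[a,b]$ satisfies

$$b-a\le\eta+\delta\min\{u,1-u\}\qquad\text{for all }u\in[a,b].$$

Replace the law $\mu$ of each shock by the law $\mu'$ that, for each cell $[a,b]$, puts mass $b-a$ on the quantile computed for that cell. For any lower half-line $G$, open or closed, the numbers $\mu(G)$ and $\mu'(G)$ lie in a common cell. Hence, for every lower or upper half-line, each of the two probabilities is at most $\eta$ plus $1+\delta$ times the other.

Fix $S$, a product $\ell\in S$, and all shocks except $\xi_v$. If $v$ is on the path to $\ell$, every difference $U_\ell-U_{\ell'}$ is non-decreasing in $\xi_v$. Otherwise, every such difference is non-increasing. So the values of $\xi_v$ for which $\ell$ is chosen form a half-line, the empty set, or the whole line.

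Replace the shocks one at a time, and let $R'$ be the profit function of the discrete model. For every $S$, each of $R(S)$ and $R'(S)$ is then at least $e^{-\epsilon/4}$ times the other, minus $nN\eta\pi_{\max}$. Applying Theorem 4.1 to $R'$ with accuracy $\epsilon/2$ gives

$$R(\hat S)\ge e^{-\epsilon/2}(1-\epsilon/2)\,Y^*-2nN\eta\,\pi_{\max}\ge(1-\epsilon)Y^*-\zeta\pi_{\max}.\qquad∎$$

In the nested probit model, the additive term can be removed under a mild condition. Let $\ell$ be a most profitable product, and suppose that $U_\ell-U_0$ has positive variance and a mean at most $z\ge0$ standard deviations below zero. Then $Y^*\ge R(\{\ell\})\ge\pi_{\max}e^{-O(1+z^2)}$. Thus Corollary 5.1 gives a PTAS for capacitated nested probit models of fixed depth whenever $z$ is polynomially bounded.

Now suppose that the retailer also chooses a price $p_\ell\ge0$ for each offered product. The customer maximizes $U_\ell-p_\ell$ over $S\cup\{0\}$, where $p_0=0$, and pays the price of her choice. Ties favor the higher price and then follow a fixed order. When all $c_\ell=0$, this is the unit-demand pricing problem.

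**Corollary 5.2** (Pricing). *For every fixed depth and finitely supported shocks, the problem of choosing a feasible assortment and prices to maximize expected revenue has a PTAS.*

*Proof.* We use the price rounding argument found in [3, 5], with $\epsilon\le 1/6$. Let $V$ be the largest possible value of any $U_\ell-U_0$ with $\ell\ne0$. We may assume that $V>0$ and that no price exceeds $V$. Let $\rho$ be the product, over all shocks, of their smallest positive probabilities. The optimal revenue is at least $\rho V$.

Put $\underline p=\epsilon^2\rho V$. Consider the grid consisting of $0$ and the numbers $\underline p(1+\epsilon^2)^k\le V$ for $k\ge0$, which has polynomial size. Round each $p_\ell$ to the largest grid point $p'_\ell\le(1-\epsilon)p_\ell$. Then

$$\epsilon p_\ell\le p_\ell-p'_\ell\le(\epsilon+\epsilon^2)p_\ell+\underline p .$$

Suppose that a customer chooses $i$ under $p$ and $j$ under $p'$. Then $p_j-p_j'\ge p_i-p_i'$, so $p_j\ge(1-\epsilon)p_i-\underline p/\epsilon$. Hence $p_j'\ge(1-3\epsilon)p_i-2\epsilon\rho V$. Grid prices therefore attain a fraction $1-5\epsilon$ of the optimum.

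Give each product $\ell$ one child for every grid price $p$, with deterministic shock $-p$, profit $p$, and capacity consumption $c_\ell$. Order the new leaves by the tie-breaking rule. If several copies of a product are offered, only the cheapest can be chosen, and the others can be discarded. Pricing on the grid is thus an instance of ASSORTMENT of depth $d+1$, and Theorem 4.1 applies. ∎

## 6. Proof of Theorem 2.1

Both reductions use a long path of nests. The partial sums of its shocks form a random walk with independent steps. We show that conditioning such a walk to reach a given height can force it along any prescribed route, and that one walk can encode many routes.

A *profile* $j$ is a sequence of integers $h_j(1),\dots,h_j(n_j)$.

**Lemma 6.1** (Prescribed Routes). *Consider $J$ profiles, with lengths in $\{1,\dots,L\}$ and entries in $[-A,A]$ for an integer $A\ge1$, and let $\kappa\in(0,1)$ be rational. In time polynomial in $J$, $L$, $A$, and the bit length of $\kappa$, we can construct $L$ independent finitely supported steps with partial sums $Z_1,\dots,Z_L$, and rationals $p_j>0$ and $z_j\in(h_j(n_j),\,h_j(n_j)+\frac14]$, with the following properties.*

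*(i) Different profiles $j$ of the same length have different values $z_j$.*

*(ii) With probability at least $1-\kappa$, we have $Z_s\le-2A$ for all $s$.*

*(iii) Let $\mathcal E_j$ be the event that $Z_{n_j}=z_j$, that $Z_s\in[h_j(s),h_j(s)+\frac14]$ for all $s\le n_j$, and that $Z_s\le-2A$ for all $s>n_j$. Then*

$$(1-\kappa)p_j\le\Pr(\mathcal E_j)\le\Pr\{Z_{n_j}\ge z_j\}\le(1+\kappa)p_j .$$

*Proof.* Put

$$W=LJ+1,\qquad P=4L(J+WJ^2),\qquad e_j=(j+Wj^2)/P,\qquad \theta=\kappa/J^L.$$

Note that $0<Le_j\le1/4$. Set $h_j(0)=0$. For each $j$ with $n_j\ge s$, let step $s$ take the value

$$y=h_j(s)-h_j(s-1)+e_j\qquad\text{with probability }\theta^{P(y+2A)}.$$

The exponent is a positive integer of polynomial magnitude. With the remaining probability, which is at least $1-J\theta\ge1-\kappa$, the step takes the *default* value $-L(2A+1)-2A$. From the first default step onward, the walk is at most $-2A$. This proves (ii).

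Let $z_j=h_j(n_j)+n_je_j$, which satisfies (i), and let $p_j=\theta^{P(z_j+2An_j)}$.

Fix $j$ and write $n=n_j$. If $Z_n\ge z_j$, none of the first $n$ steps is a default step. These steps are then described by a sequence $(j_1,\dots,j_n)$ of profiles, which has probability $\theta^{P(Z_n+2An)}$. The constant sequence $(j,\dots,j)$ has probability $p_j$ and gives $Z_s=h_j(s)+se_j$ for $s\le n$. The next step, if there is one, is a default step with probability at least $1-\kappa$. This gives the lower bound in (iii).

Suppose that a sequence gives $Z_n=z_j$. Comparing fractional parts shows that

$$\sum_sj_s+W\sum_sj_s^2=nj+Wnj^2.$$

Both $\sum_sj_s$ and $nj$ are less than $W$. So $\sum_sj_s=nj$ and $\sum_sj_s^2=nj^2$, which imply $\sum_s(j_s-j)^2=0$. Every other sequence with $Z_n\ge z_j$ therefore has $PZ_n\ge Pz_j+1$, and its probability is at most $\theta p_j$. There are at most $J^L$ sequences, which gives the upper bound. ∎

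Let $U_0=0$, and let the no-purchase option lose all ties. Attach to the root a path $v_1,\dots,v_L$ whose shocks are the steps of the walk. We call $v_s$ *level* $s$. The *probe* with profile $j$ and *weight* $\omega$ is a product attached to level $n_j$, with deterministic shock $-z_j$ and profit $\omega/p_j$. It can be bought only if $Z_{n_j}\ge z_j$, and on $\mathcal E_j$ its utility is exactly $0$.

### 6.1 Proof of Part (a)

As in [1], we reduce from the independent set problem by letting each vertex be blocked by its smaller neighbors. Given a graph on $\{1,\dots,N\}$, create for each vertex $j$ a probe of weight $1$ whose profile has length $j$. Set $h_j(j)=0$. For $s<j$, set $h_j(s)=1$ if $s$ is adjacent to $j$, and $h_j(s)=-1$ otherwise. Take $A=1$ and $\kappa=1/(8N)$.

On $\mathcal E_j$, the smaller neighbors of $j$ have positive utility. All other products except $j$ have negative utility. Let $I(S)$ be the set of vertices in $S$ that have no smaller neighbor in $S$. By Lemma 6.1(iii), an offered probe $j$ earns within $2\kappa$ of $\mathbf 1\{j\in I(S)\}$. Hence $R(S)$ is within $1/4$ of $|I(S)|$.

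The set $I(S)$ is independent, and it equals $S$ when $S$ is independent. So $Y^*$ is within $1/4$ of the independence number, and a $\rho$-approximate assortment $S$ gives an $O(\rho)$-approximate independent set $I(S)$. Zuckerman [19] shows that approximating the maximum independent set within $N^{1-\delta}$ is NP-hard for every $\delta>0$. ∎

### 6.2 Proof of Part (b)

We use a theorem of Guruswami, Lin, Ren, Sun, and Wu [10, Theorem 1.2]. Consider satisfiable constraint satisfaction instances with $k$ variables over $\{1,\dots,n\}$ and $m=O(k)$ constraints, each on two distinct variables. Under ETH, there is a constant $\eta\in(0,1)$ such that finding an assignment that violates at most $\eta m$ constraints requires time $f(k)\,n^{k^{1-o(1)}}$, for every computable $f$. We may take $\eta$ rational.

Given such an instance, let $\deg(x)$ be the number of constraints that contain variable $x\in\{1,\dots,k\}$. Put

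$$L=2k+m,\qquad A=2n+1,\qquad \mu=\frac{\eta}{150(k+3)},\qquad \kappa=\mu^2.$$

We create three kinds of products. Every profile entry that is not specified equals $-A$.

- **Markers.** For each variable $x$, attach a nest to level $2x-1$. It contains markers $1,\dots,n$. Marker $i$ has profit $3\deg(x)/\mu$ and a shock equal to $2i$ or $-2i$ with equal probability. The shock of the nest is $0$ with probability $1-\mu$. Otherwise the nest is *active*, and its shock is large enough to give all its markers positive utility whatever the other shocks are.
- **Variable probes.** For each variable $x$ and value $i$, attach a probe of weight $4\deg(x)$ to level $2x$. Its profile is $2i-1$ at level $2x-1$ and $2i$ at level $2x$.
- **Constraint probes.** Give each constraint its own level among the last $m$. For a constraint on $(x,x')$ and each allowed pair $(i,i')$, attach a probe of weight $1$ to that level. Its profile is $0$ at its own level, $-2i-1$ at level $2x-1$, and $2i-1$ at level $2x$. It is defined in the same way for $x'$ and $i'$.

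The instance has depth $O(k)$ and size polynomial in $n$ and $k$.

Fix an assortment $S$, and let $O_x$ be the set of offered markers of $x$. The utilities of the probes at one level differ by constants. So only the offered probe with the smallest $z_j$, which we call the *leader* of the level, can be bought. At level $2x$, the leader is the offered probe with the smallest value $i$. Denote this value by $i_x$.

Let $s_j$ be the probability that leader $j$ is bought, given $\mathcal E_j$ and given that no nest is active. Under these conditions, products at deeper levels and at levels with profile entry $-A$ have negative utility. The remaining levels give the following rules.

1. For the leader at level $2x$, marker $i$ of $x$ has negative utility exactly when its shock is negative and $i\ge i_x$. Otherwise its utility is positive. Thus $s_j=2^{-|O_x|}$ if every $i\in O_x$ satisfies $i\ge i_x$, and $s_j=0$ otherwise.
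2. Consider a constraint leader that assigns the value $i$ to one of its variables $x$. It is beaten by marker $i''$ of $x$ exactly when $i''>i$ and the marker's shock is positive. It is beaten by the leader at level $2x$ exactly when $i_x<i$.

Define

$$\tilde R(S)=\sum_{x:\,O_x\ne\emptyset}3\deg(x)+\sum_{\text{leaders }j}\omega_js_j,$$

where $\omega_j$ is the weight of probe $j$. We claim that $|R(S)-\tilde R(S)|\le\eta m/10$.

By Lemma 6.1(iii), leader $j$ earns between $\omega_j(s_j-\kappa-k\mu)$ and $\omega_j(s_j+3\kappa)$. On the event in Lemma 6.1(ii), every product outside the active nests has negative utility. So if $O_x\neq\emptyset$, a marker of $x$ is bought with probability between $\mu(1-k\mu-\kappa)$ and $\mu+\kappa$. The coefficients $3\deg(x)$ and the weights of the leaders sum to at most $15m$. The total error is thus at most $15m(k+3)\mu=\eta m/10$, as claimed.

Given a satisfying assignment, offer the corresponding marker and probe for each variable, and the corresponding probe for each constraint. Each variable contributes $5\deg(x)$ to $\tilde R$, and each constraint contributes $1$. Hence $Y^*\ge11m-\eta m/10$.

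Conversely, consider any $S$. Call $x$ *proper* if $O_x$ is a singleton $\{o_x\}$ and level $2x$ has a leader with $i_x\le o_x$. By rule 1, a proper variable contributes $5\deg(x)$ to $\tilde R(S)$, and any other variable contributes at most $4\deg(x)$. Assign $o_x$ to each proper variable, and arbitrary values to the others.

Suppose that both variables of a constraint are proper and that its leader has $s_j>1/2$. By rule 2, the value $i$ that this leader assigns to either variable $x$ satisfies $o_x\le i\le i_x\le o_x$. The constraint is therefore satisfied. So every violated constraint either contributes at most $1/2$ or contains a variable that is not proper. If $m'$ constraints are violated, it follows that

$$\tilde R(S)\le11m-m'/2.$$

Set $\epsilon_0=\eta/50$. If $R(S)\ge(1-\epsilon_0)Y^*$, then

$$\tilde R(S)\ge11m-11\epsilon_0m-\eta m/5>11m-\eta m/2,$$

and so $m'<\eta m$. An algorithm as in part (b) would thus find such an assignment in time $f'(k)\,n^{O(k^{1-\delta})}$ for a computable $f'$, contradicting [10]. ∎

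## References

[1] A. Aouad, V. Farias, R. Levi, and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6):1661–1669, 2018.

[2] R. Bowers, M. Garbea, E. Pountourakis, and S. Taggart. Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more. arXiv:2506.20030, 2025.

[3] Y. Cai and C. Daskalakis. Extreme-value theorems for optimal multidimensional pricing. In *Proceedings of FOCS*, 2011.

[4] N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory*, 13(2):185–213, 1997.

[5] S. Chawla, J. Hartline, and R. Kleinberg. Algorithmic pricing via virtual valuations. In *Proceedings of EC*, 2007. arXiv:0808.1671.

[6] S. Chawla, D. Malec, and B. Sivan. The power of randomness in Bayesian optimal mechanism design. In *Proceedings of EC*, 2010.

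[7] J. M. Davis, G. Gallego, and H. Topaloglu. Assortment optimization under variants of the nested logit model. *Operations Research*, 62(2):250–273, 2014.

[8] A. Désir, V. Goyal, and J. Zhang. Capacitated assortment optimization: Hardness and approximation. *Operations Research*, 70(2), 2022.

[9] J. Feldman and H. Topaloglu. Capacity constraints across nests in assortment optimization under the nested logit model. *Operations Research*, 63(4), 2015.

[10] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870, 2024.

[11] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[12] G. Li, P. Rusmevichientong, and H. Topaloglu. The d-level nested logit model: Assortment and price optimization problems. *Operations Research*, 63(2), 2015.

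[13] S. Mittal and A. S. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research*, 61(2), 2013.

[14] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, 2000.

[15] P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. A PTAS for capacitated sum-of-ratios optimization. *Operations Research Letters*, 37(4):230–238, 2009.

[16] D. Segev. Approximation schemes for capacity-constrained assortment optimization under the nested logit model. *Operations Research*, 70(5), 2022.

[17] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *Proceedings of EC*, 2021.

[18] K. E. Train. *Discrete Choice Methods with Simulation*. Cambridge University Press, second edition, 2009.

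[19] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
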